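# Functional partially linear regression with latent groups when the response outlasts the covariate

Claude

*Autonomous unpublished manuscript*

**Summary:** In the barley study of Wang, Sun, and Wang (2023), the response is the integral of the functional covariate over a period longer than the regression window $I$. We ask what principal component regression estimates in this situation, and how well. For any mean-square continuous covariate, we prove that a square-integrable slope fails to exist at almost every endpoint of the window, as measured by the continuous growth of the explained variance. For Matérn-type covariates with eigenvalues of order $k^{-\chi}$ and a sufficiently smooth cross-covariance, we find an exact law. Keeping $m$ components costs as much, up to $o(1/m)$, as cutting an explicit length off each end of the window; in the stationary case the length is $\chi|I|/(\pi^2m)$. We then study a Gaussian latent group model with such covariates, fully observed curves and a known number of groups. Under growth conditions on the replicates and on $m$, least squares still recovers every membership. If the ends of the window are informative, however, the estimated slopes diverge and the prediction error is at best of order $n^{-1/2}$. Piecewise polynomials on graded knots attain the faster minimax rate.

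**Key words:** Boundary singularity; Functional principal components; Latent structure; Picard's condition; Wiener–Hopf factorization.

## 1. Introduction

Curves recorded during an experiment are often used to explain an outcome that is settled only after the recording window has closed. The usual tool is functional linear regression on the leading scores from a functional principal component analysis (FPCA).

The standard theory assumes a square-integrable slope whose coefficients in the eigenbasis decay quickly. Under this assumption, Hall and Horowitz (2007) obtained minimax rates and Shin (2009) added scalar covariates. Wang, Sun, and Wang (2023) let the slope vary over latent groups, building on Bonhomme and Manresa (2015).

Our question comes from the application in Wang et al. (2023). If $\omega(t)$ is the shoot area of a barley plant on day $t$, their covariate is $x(t)=\omega'(t)/\omega(t)$ on $[21,30]$. Apart from smoothing error, their response is
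$$y=\log\omega(32)-\log\omega(19)=\int_{19}^{32}x(t)\,dt. \tag{1}$$
The regression of $y$ on $x$ is therefore determined by the law of $x$, and its smoothness cannot be assumed separately. Does the slope exist, and what is lost by truncating at $m$ components?

The closest statistical work concerns existence. Kneip and Liebl (2020) argued that the best reconstruction of a partly observed curve is in general not an integral operator, using boundary values and Brownian motion as examples. Berrendero, Cholaquidis, and Cuevas (2020) proved consistency results in a linear model that allows such functionals. Cai and Yuan (2012) showed that FPCA can be inefficient when the eigenbasis is poorly aligned with the slope. In probability, prediction from a bounded segment is classical (Dym and McKean, 1970). Chigansky and Kleptsyna (2018) found the boundary layers of the eigenfunctions of fractional Brownian motion and applied them to filtering. To our knowledge, neither a nonexistence theorem for general covariates nor a general formula for the truncation error is available.

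We provide both. The nonexistence theorem needs only mean-square continuity. The formula covers nonstationary Matérn-type covariates of every finite smoothness, and its proof uses no asymptotics for eigenfunctions. It shows that the error is of order $1/m$ whenever the ends of the window are informative. The smoothness of the curves affects only the constant.

For Gaussian data we carry the formula over to estimated components and estimated groups, without eigenvalue gap conditions. This gives the exact first-order prediction error of the estimator of Wang et al. (2023), and the bias of its scalar coefficients. We then show that a change of basis restores the optimal rate.

Section 2 contains the model, the estimators and the theory. Section 3 treats the response (1), and Section 4 concludes. Proofs are in Appendix A.

## 2. The proposed method

### 2.1 *Motivation and model*

Let $x$ be centered and mean-square continuous on $I=[t_0,t_1]$, with covariance $K$, positive eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$, and scores $f_k$. Write $\langle\beta,x\rangle=\int_I\beta x$ and $\|\beta\|_K^2=E\langle\beta,x\rangle^2$, and let $\|\cdot\|$ be the $\mathcal L^2$ or Euclidean norm.

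Let $P_I$ be the orthogonal projection onto the closed span of $\{x(t):t\in I\}$. For a centered $y$ with finite variance, $P_Iy=\langle\beta,x\rangle$ for a unique $\beta$ in the completion of $\mathcal L^2(I)$ under $\|\cdot\|_K$. We call $\beta$ the slope of $y$. Picard's condition states that it can be taken in $\mathcal L^2(I)$. With $c_k=E(yf_k)/\sqrt{\kappa_k}$, the explained variance and the truncation error are
$$V(I)=E(P_Iy)^2=\sum_kc_k^2,\qquad R_m=\sum_{k>m}c_k^2 .$$

For families $i=1,\dots,N$ and replicates $j=1,\dots,T$, with $n=NT$, the latent group model is
$$y_{ij}=\alpha_i+\mathbf z_{ij}'\boldsymbol\gamma+\langle\beta_{g_i},x_{ij}\rangle+\epsilon_{ij},\qquad g_i\in\{1,\dots,G\}. \tag{2}$$
We allow the slopes to lie in the completion. A superscript $0$ marks true values, and $\mu_g=\langle\beta_g^0,x\rangle$.

### 2.2 *Proposed estimation method*

Given a finite-dimensional space $S\subset\mathcal L^2(I)$, we take a global minimizer of
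$$\sum_{i,j}\big(y_{ij}-\alpha_i-\mathbf z_{ij}'\boldsymbol\gamma-\langle\beta_{g_i},x_{ij}\rangle\big)^2 \tag{3}$$
over the fixed effects, $\boldsymbol\gamma$, the memberships and $\beta_1,\dots,\beta_G\in S$. The *FPCA estimator* of Wang et al. (2023) uses the span of the first $m$ eigenfunctions of the pooled sample covariance.

The *graded estimator* uses piecewise polynomials of degree less than $p$, without continuity constraints, on the knots
$$t_0+\tfrac12|I|(j/m)^q,\qquad t_1-\tfrac12|I|(j/m)^q,\qquad j=0,\dots,m.$$
This space has dimension $2pm$. Graded knots are a classical device for endpoint singularities (Rice, 1969).

### 2.3 *Large sample theory*

The first result needs no structure on the covariance.

**THEOREM 1:** *Let $x$ be mean-square continuous on $J=[t_0,t_2]$ and let $Ey^2<\infty$. Let $\upsilon$ be the atomless part of the Stieltjes measure of the nondecreasing function $t\mapsto V([t_0,t])$. For $\upsilon$-almost every $t_1$, the following hold on $I=[t_0,t_1]$.*

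*(i) The response has no slope in $\mathcal L^2(I)$.*

*(ii) Suppose that, for some $\chi>1$, the eigenvalues on $J$ are $O(k^{-\chi})$ and those on $I$ are at least a positive multiple of $k^{-\chi}$. Then $\limsup_m mR_m>0$.*

Picard's condition thus fails at Lebesgue-almost every time at which the explained variance has a positive derivative. For comparison with (ii), assumption (A4) of Wang et al. (2023) implies $R_m=o(m^{-3})$.

An exact result for a given window needs more notation. Let $H^r$ be the Sobolev space on $\mathbb R$ with
$$\|u\|_r^2=\frac1{2\pi}\int(1+\lambda^2)^r|\hat u(\lambda)|^2d\lambda,\qquad \hat u(\lambda)=\int e^{-\mathrm i\lambda t}u(t)\,dt.$$
Let $H^r(I)$ be the space of restrictions to the interior of $I$. Fix $\chi=2s>1$, and let $M$ be the Matérn covariance with $\hat M(\lambda)=(1+\lambda^2)^{-s}$.

**(A1)** On $I$, $K(t,t')=w(t)w(t')M(t-t')+K_1(t,t')$, where $w$ is a positive $C^\infty$ function. For some $C$, some $\delta>1/2$ with $\delta-1/2$ not an integer, and all $\beta\in\mathcal L^2(I)$ extended by zero,
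$$\|K_1\beta\|_{H^{s+\delta}(I)}\le C\|\beta\|_{-s},\qquad \|\beta\|_{-s}\le C\|\beta\|_K .$$

Call a variable $y$ *regular* if $t\mapsto\operatorname{cov}\{y,x(t)\}$ belongs to $H^{s+\delta}(I)$.

The first inequality in (A1) says that $K_1$ is smoother than the leading term, and the second excludes degeneracy. For $\delta\le2$, both hold for a stationary process with a positive continuous spectral density of the form $c|\lambda|^{-\chi}\{1+O(|\lambda|^{-\delta})\}$. They are preserved on multiplying $x$ by a smooth positive function, or on adding an independent process that is square integrable in $H^{s+\delta}(I)$.

**THEOREM 2:** *Under (A1) there are linear functionals $a_0,a_1$ on the regular variables with the following properties. For regular $y$ and fixed $\tau_0,\tau_1\ge0$, as $\varepsilon\downarrow0$,*
$$V(I)-V([t_0+\tau_0\varepsilon,\,t_1-\tau_1\varepsilon])=\varepsilon\{\tau_0a_0(y)^2+\tau_1a_1(y)^2\}+o(\varepsilon). \tag{4}$$
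*Define*
$$\ell_e=\frac{\chi}{\pi^2}\int_I\Big\{\frac{w(t)}{w(t_e)}\Big\}^{2/\chi}dt,\qquad D(y,y')=\sum_{e=0,1}\ell_e\,a_e(y)a_e(y').$$
*Then $mR_m\to D(y,y)$. Equivalently,*
$$R_m=V(I)-V([t_0+\ell_0/m,\ t_1-\ell_1/m])+o(1/m). \tag{5}$$

By (4), $a_e(y)^2$ is the value per unit time of observing near $t_e$. By (5), truncation acts like a shortening of the window, by lengths that do not depend on the response. For constant $w$ these lengths are $\chi|I|/(\pi^2m)$, so smoother curves lose more of the window.

For estimation we add two assumptions.

**(A2)** The pairs $(\mathbf z_{ij},x_{ij})$ are fully observed independent copies of a centered Gaussian pair $(\mathbf z,x)$. The errors are independent of each other and of the covariates, and are $N(0,\sigma_g^2)$ in group $g$, with $\sigma_g>0$. The $\mu_g$ are fixed, distinct and regular. The coordinates $z_l$ are regular, and $\Sigma=\operatorname{cov}(\mathbf z-P_I\mathbf z)$ is positive definite.

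**(A3)** The number $G$ is fixed and known, the group proportions tend to $\pi_g>0$, and $\log(2N)=o(T)$.

Put $\bar\sigma^2=\sum_g\pi_g\sigma_g^2$, and let $\mathbf b$ have coordinates $b_l=\sum_g\pi_gD(z_l,\mu_g)$.

**THEOREM 3:** *Assume (A1)–(A3), $m\to\infty$ and $m=o(T\sqrt N)$. After relabeling the groups, the FPCA estimator satisfies the following.*

*(i) $P(\hat g_i=g_i^0\text{ for all }i)\to1$.*

*(ii) For every $g$,*
$$\|\hat\beta_g-\beta_g^0\|_K^2=\frac{D(\mu_g,\mu_g)}m+\frac{\sigma_g^2m}{\pi_gn}+o_p\Big(\frac1m+\frac mn\Big).$$

*(iii) $\hat{\boldsymbol\gamma}-\boldsymbol\gamma^0=m^{-1}\Sigma^{-1}\mathbf b+n^{-1/2}\boldsymbol\xi_n+o_p(1/m)$, where $\boldsymbol\xi_n\xrightarrow{d}N(\mathbf 0,\bar\sigma^2\Sigma^{-1})$.*

*(iv) If $D(\mu_g,\mu_g)>0$, then $\|\hat\beta_g\|\to\infty$ in probability.*

Group detection therefore survives the failure of Picard's condition. The loss in (ii) and the bias in (iii) are due to the basis, as the next result shows.

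**THEOREM 4:** *Assume (A1)–(A3), $p\ge\max(s,\delta)$, $q>2\delta$ and $m\asymp n^{1/(2\delta+1)}$. After relabeling, the graded estimator recovers all memberships with probability tending to one, and*
$$\|\hat\beta_g-\beta_g^0\|_K^2=O_p\big(n^{-2\delta/(2\delta+1)}\big),\qquad \sqrt n(\hat{\boldsymbol\gamma}-\boldsymbol\gamma^0)\xrightarrow{d}N(\mathbf 0,\bar\sigma^2\Sigma^{-1}).$$
*No estimator has a prediction error of smaller order uniformly over $\{\beta:\|K\beta\|_{H^{s+\delta}(I)}\le1\}$, even if $G=1$ and all other parameters are known.*

### 2.4 *Inference*

Suppose that the $l$th coordinate of $\Sigma^{-1}\mathbf b$ is nonzero. This can happen when a scalar covariate also depends on the curve outside $I$. If $m\to\infty$ and $m=o(\sqrt n)$, Theorem 3(iii) shows that any interval of length $O_p(n^{-1/2})$ centered at the FPCA estimate of $\gamma_l$ has coverage tending to zero. The truncation prescribed by assumption (A4) of Wang et al. (2023) lies in this range.

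Under the conditions of Theorem 4, the ordinary least squares intervals for $\boldsymbol\gamma$, computed as if the estimated groups were known, are asymptotically valid.

### 2.5 *Selection of m*

Let $\bar D=\sum_g\pi_gD(\mu_g,\mu_g)>0$. Average Theorem 3(ii) over the groups with weights $\pi_g$. Among the sequences covered by that theorem, the best choice is $m\sim(n\bar D/\sum_g\sigma_g^2)^{1/2}$, and it gives the error
$$\{2+o_p(1)\}\Big(\bar D\sum_g\sigma_g^2\Big)^{1/2}n^{-1/2}.$$
The exponent depends on neither $\chi$ nor $\delta$. Since $\delta>1/2$, the rate in Theorem 4 is always faster.

## 3. The plant growth response

We now check regularity and the condition $D>0$ for responses of the form (1).

**PROPOSITION 1:** *Let (A1) hold on an interval whose interior contains $[t_0-h,t_1+h]$, and let $y_h=\int_{t_0-h}^{t_1+h}x(t)\,dt$. Then $y_h$ is regular on $I$, and as $h\downarrow0$,*
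$$a_e(y_h)=\frac{w(t_e)h^s}{\Gamma(s+1)}+O(h^{s+1/2}).$$
*Hence $D(y_h,y_h)>0$ for all small $h>0$. If $s$ is an integer and $K_1=0$, then $D(y_h,y_h)>0$ for every admissible $h>0$.*

The Ornstein–Uhlenbeck covariance $K(t,t')=e^{-|t-t'|}/2$ gives a direct check of the constant in Theorem 2. Here $\chi=2$, and the Markov property gives
$$P_Iy_h=\int_Ix+(1-e^{-h})\{x(t_0)+x(t_1)\}.$$
The eigenvalues are asymptotic to $\{|I|/(\pi k)\}^2$. The eigenfunctions are alternately even and odd sinusoids, with squared endpoint values tending to $2/|I|$. Summation gives $mR_m\to4|I|(1-e^{-h})^2/\pi^2$, in agreement with $a_0=a_1=1-e^{-h}$.

The barley analysis used $|I|=9$ days and $m=4$. For constant $w$ and $\chi=4$, the length $\ell_e/m$ is about $0.9$ day at each end. This figure is only illustrative: $m$ is small, and we cannot check (A1) because the data are not public.

## 4. Conclusion

When the explained variance is still growing at the edge of the window, the usual assumptions on the slope typically fail. Under (A1)–(A3), FPCA still finds the latent groups, but the fitted curves need not converge and should be interpreted with care. Graded knots remove the resulting loss in prediction and inference.

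Theorems 3 and 4 concern global minimizers, Gaussian data and fully observed curves. We have not analyzed iterative algorithms or data-driven choices of $G$ and $m$. Discrete sampling also needs separate study, because the graded estimator uses fine detail near the endpoints.

## Appendix A. Proofs

We study truncation through the ridge functional
$$L(\rho;I,y)=\min_{\beta\in\mathcal L^2(I)}\big\{E(P_Iy-\langle\beta,x\rangle)^2+\rho\|\beta\|^2\big\}=\sum_k\frac{\rho\,c_k^2}{\rho+\kappa_k}. \tag{6}$$
Its square root is a seminorm in $y$. Put $\mathcal N(\rho)=\sum_k\kappa_k/(\kappa_k+\rho)$. Positive constants $c,C$ may change from line to line.

### A.1 *Proof of Theorem 1*

Here $\mathcal N$ is computed on $J$, and $L_t(\rho)=L(\rho;[t_0,t],y)$. As a function of $t$, this is a difference of two monotone functions, so it is measurable. We claim that
$$\upsilon\{t:L_t(\rho)\le\varepsilon\}\le8\varepsilon\{2\mathcal N(\rho)+1\}\qquad\text{for all }\rho,\varepsilon>0. \tag{7}$$

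Suppose not, and let $r=\lfloor2\mathcal N(\rho)\rfloor+1$. Since $\upsilon$ is atomless, the set in (7) contains points $u_0<\dots<u_r$ between which $V$ increases by more than $8\varepsilon$ at each step. The increments
$$\xi_j=P_{[t_0,u_j]}y-P_{[t_0,u_{j-1}]}y$$
are orthogonal, and $E\xi_j^2>8\varepsilon$. Extending slopes by zero and using the seminorm property gives $L(\rho;J,\xi_j)\le4\varepsilon<E\xi_j^2/2$.

By (6), with the eigenvalues and scores of $J$, this means that
$$\sum_k\frac{\kappa_k}{\kappa_k+\rho}\operatorname{corr}(\xi_j,f_k)^2>\frac12 .$$
Summing over $j$ and using Bessel's inequality gives $\mathcal N(\rho)>r/2$, a contradiction.

By (7) and Fatou's lemma, for $\upsilon$-almost every $t$,
$$\limsup_{\rho\downarrow0}L_t(\rho)\{2\mathcal N(\rho)+1\}>0. \tag{8}$$
A slope $\beta\in\mathcal L^2$ would give $L_t(\rho)\le\rho\|\beta\|^2$. Also $\rho\mathcal N(\rho)\to0$, because $\sum_k\kappa_k<\infty$. This contradicts (8) and proves (i).

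For (ii), suppose $R_m=o(1/m)$. Summation by parts gives $\sum_{k\le m}k^\chi c_k^2=o(m^{\chi-1})$. With $m=\lceil\rho^{-1/\chi}\rceil$,
$$L_t(\rho)\le R_m+C\rho\sum_{k\le m}k^\chi c_k^2=o(\rho^{1/\chi}).$$
Since $\mathcal N(\rho)=O(\rho^{-1/\chi})$, this again contradicts (8). ∎

### A.2 *The slope near an endpoint*

For a closed interval or half-line $F$, let $H_F^r$ consist of the elements of $H^r$ supported in $F$. Test functions supported in the interior of $F$ are dense in it, and the dual of $H_I^{-s}$ is $H^s(I)$ (McLean, 2000, Chapter 3).

By (A1), the space of slopes is $H_I^{-s}$, and
$$\|\beta\|_K^2=\|w\beta\|_{-s}^2+\langle\beta,K_1\beta\rangle.$$
The last term is a compact quadratic form, by Rellich's theorem.

Let $\Lambda^r$ and $\bar\Lambda^r$ be the Fourier multipliers $(1+\mathrm i\lambda)^r$ and $(1-\mathrm i\lambda)^r$. Convolution with $M$ equals $\bar\Lambda^{-s}\Lambda^{-s}$. Write $1_+$ for the indicator of $(0,\infty)$. For $r>0$, $\Lambda^{-r}$ is convolution with $1_+t^{r-1}e^{-t}/\Gamma(r)$, while $\Lambda=1+d/dt$. Hence every $\Lambda^r$ preserves support in right half-lines, and every $\bar\Lambda^r$ preserves support in left half-lines.

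We use four standard facts.

**(F1)** If $\psi\in H^r$, where $r>1/2$ and $r-1/2$ is not an integer, and $\psi^{(j)}(0)=0$ for $j<r-1/2$, then $\|1_+\psi\|_r\le C\|\psi\|_r$ (McLean, 2000, Chapter 3).

**(F2)** Away from zero, the kernels of $\Lambda^r$ and $M^{\pm1}$ agree with Schwartz functions. Thus, if $v\in H^a$ vanishes within a fixed distance of an interval, every Sobolev norm of its image on that interval is at most $C\|v\|_a$.

**(F3)** If $v\in H_F^{r-s}$, $r>0$ and $k\ge r-s$, then for small $\varepsilon$ there is $v_\varepsilon$, supported in $F$ at distance at least $\varepsilon$ from its boundary, with
$$\|v-v_\varepsilon\|_{-s}+\varepsilon^{s+k}\|v_\varepsilon\|_k\le C\varepsilon^r\|v\|_{r-s}.$$
To construct it, separate the endpoints by a partition of unity. Convolve each part with the inward-pointing kernel $\varepsilon^{-1}\varphi(\pm t/\varepsilon)$, where $\varphi\in C_c^\infty(1,2)$ and $|1-\hat\varphi(\lambda)|\le C|\lambda|^r$.

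**(F4)** For $\eta\in C_c^\infty$, the commutator $\Lambda^{-s}\eta-\eta\Lambda^{-s}$ is compact from $H^{-s}$ to $\mathcal L^2$. Indeed, after composition with $\Lambda^s$ its Fourier kernel is bounded by $C(1+|\lambda-\lambda'|)^{-1}(1+|\lambda'|)^{-1}$, which is square integrable.

Take $t_0=0$; statements at $t_1$ follow by reflection. Let $\eta_0,\eta_1$ be smooth cutoffs with values in $[0,1]$, supported in disjoint bounded intervals, with $\eta_e=1$ near $t_e$. Put
$$\delta'=\min(\delta,s,1)>1/2,\qquad \theta_0=\Lambda^s(1_+e^{-t}),$$
and let $\theta_1$ be the reflection of $\theta_0$. The next lemma adapts the Wiener–Hopf method of Eskin (1981).

**LEMMA 1:** *Let $y$ be regular with slope $\beta$, and let $u=w\beta$. Then $u$ is locally in $H^{\delta-s}$ in the interior of $I$, and $\eta_0u=\Lambda^s(1_+\psi)$ with $\|\psi\|_\delta\le C\|K\beta\|_{H^{s+\delta}(I)}$. The number $a_0(y)=\psi(0)$ is the only one for which $\eta_0u-a_0(y)\theta_0\in H^{\delta'-s}$.*

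*Proof.* The cross-covariance of $y$ is $K\beta$. Hence $Mu=(K\beta-K_1\beta)/w$ belongs to $H^{s+\delta}(I)$. Applying $M^{-1}$ and (F2) gives the interior regularity.

Near zero, $M(\eta_0u)$ differs from $Mu$ by a smooth function. Away from zero, $\eta_0u$ is in $H^{\delta-s}$. By (F2), $M(\eta_0u)$ therefore agrees on $(0,\infty)$ with some $f\in H^{s+\delta}$.

Apply $\bar\Lambda^s$. Then $\Lambda^{-s}(\eta_0u)$ agrees on $(0,\infty)$ with $\psi=\bar\Lambda^sf$. It is also an $\mathcal L^2$ function supported in $[0,\infty)$, so it equals $1_+\psi$. Each step is bounded, and $\|\beta\|_{-s}\le C\|K\beta\|_{H^s(I)}$ by (A1). This gives the norm bound.

The last assertion follows from (F1) and from $\theta_0\notin H^{1/2-s}$, which holds because $\hat\theta_0=(1+\mathrm i\lambda)^{s-1}$. ∎

The characterization shows that $a_e$ is linear and is unchanged if the cutoffs are altered or $\delta$ is replaced by $\delta'$. It also shows that $a_e$ vanishes when the slope is in $\mathcal L^2$.

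### A.3 *Proof of Theorem 2*

We first prove (4) together with
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}L(\varepsilon^\chi;I,y)=\frac1{\sin(\pi/\chi)}\sum_ea_e(y)^2w(t_e)^{-2/\chi}. \tag{9}$$
The left side of (4) and $L(\varepsilon^\chi;I,y)$ both have the form
$$\Phi(u)=\min_{v\in H_I^{-s}}\big\{\|(u-v)/w\|_K^2+\mathcal P(v)\big\}.$$
For (4), $\mathcal P(v)$ is zero if $v$ is supported in the shortened window and infinite otherwise. For (9), $\mathcal P(v)=\varepsilon^\chi\|v/w\|^2$.

Let $\Phi^+$ be the analogous functional on $[0,\infty)$, with loss $\|u-v\|_{-s}^2$ and constant $w$. The square roots of $\Phi$ and $\Phi^+$ are seminorms. By (F3), both functionals are $O(\varepsilon^{2\delta'})=o(\varepsilon)$ at any fixed $u\in H^{\delta'-s}$ with the required support. Such summands of $u$ can therefore be ignored.

*Step 1: the half-line.* For the support constraint, applying the isometry $\Lambda^{-s}$ gives
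$$\Phi^+(\theta_0)=\int_0^{\tau_0\varepsilon}e^{-2t}dt=\tau_0\varepsilon+o(\varepsilon).$$

For the ridge penalty, put $\rho=\varepsilon^\chi/w^2$ and $U(\lambda)=1+\rho(1+\lambda^2)^s$. With $f=\Lambda^{-s}v$,
$$\Phi^+(\theta_0)=\min_{f\in H^s_{[0,\infty)}}\Big\{\frac12-2\int_0^\infty e^{-t}f+\frac1{2\pi}\int U|\hat f|^2\Big\}.$$

Let $\Omega$ be the outer function on the right half-plane with $|\Omega(\mathrm i\lambda)|^2=U(\lambda)$ and $\Omega(1)>0$. The function $\Omega(\zeta)/(1+\zeta)^s$ and its reciprocal are bounded. Multiplying Laplace transforms by $\Omega$ is therefore a bijection $f\mapsto\tilde f$ from $H^s_{[0,\infty)}$ onto $\mathcal L^2(0,\infty)$.

The objective becomes $\frac12-2\Omega(1)^{-1}\int_0^\infty e^{-t}\tilde f+\|\tilde f\|^2$. Minimizing, and using Poisson's formula, we obtain
$$\Phi^+(\theta_0)=\frac{1-\Omega(1)^{-2}}2,\qquad \log\Omega(1)^2=\frac1\pi\int\frac{\log U(\lambda)}{1+\lambda^2}\,d\lambda.$$
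Substitute $\lambda=\rho^{-1/\chi}r$. Dominated convergence applies because $\chi>1$, and $\int_0^\infty r^{-2}\log(1+r^\chi)\,dr=\pi/\sin(\pi/\chi)$. Hence
$$\Phi^+(\theta_0)\sim\frac{\varepsilon\,w^{-2/\chi}}{\sin(\pi/\chi)}.$$

*Step 2: weak convergence of the errors.* Suppose that one of these minimum values is $O(\varepsilon)$, with $u$ fixed, and let $v$ be the minimizer. Then $(u-v)/\sqrt\varepsilon$ is bounded in $H^{-s}$.

By the normal equations, its inner product with a fixed interior test function, in the Hilbert norm of the loss, is eventually zero under the support constraint. Under the ridge penalty it is $O(\varepsilon^{\chi/2})$. Thus $(u-v)/\sqrt\varepsilon$ tends weakly to zero. Compact forms and the commutators in (F4) then contribute only $o(\varepsilon)$ to squared norms.

*Step 3: upper bound.* By Lemma 1 and (F2), we may replace $u$ by $\sum_ea_e\eta_e\theta_e$. Let $v_e$ solve the half-line problem for $a_e\theta_e$, with $w$ replaced by its minimum on the support of $\eta_e$. Put $r_e=a_e\theta_e-v_e$.

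The penalty of $\sum_e\eta_ev_e$ is at most the sum of the two half-line penalties. By Step 2, its loss is
$$\Big\|\sum_e\eta_e\Lambda^{-s}r_e\Big\|^2+o(\varepsilon)\le\sum_e\|r_e\|_{-s}^2+o(\varepsilon).$$
So $\Phi(u)$ is at most the sum of the two half-line values plus $o(\varepsilon)$.

*Step 4: lower bound.* Let $v$ attain $\Phi(u)$, and put $r=u-v$. By Steps 2 and 3, the loss is
$$\|\Lambda^{-s}r\|^2+o(\varepsilon)\ge\sum_e\|\eta_e\Lambda^{-s}r\|^2+o(\varepsilon)=\sum_e\|\eta_er\|_{-s}^2+o(\varepsilon).$$
Each $\eta_ev$ is admissible in the half-line problem for $\eta_eu$. If $w$ is replaced there by its maximum on the support of $\eta_e$, the two penalties sum to at most $\mathcal P(v)$. Lemma 1 allows us to replace $\eta_eu$ by $a_e\theta_e$. Letting $\varepsilon\to0$ and then shrinking the cutoffs proves (4) and (9).

*Step 5: from ridge to truncation.* By Widom (1963), the eigenvalues of the kernel $w(t)M(t-t')w(t')$ on $I$ satisfy
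$$\kappa_m\sim\Big(\frac1{\pi m}\int_Iw^{2/\chi}\Big)^\chi. \tag{10}$$
The form $K_1$ is compact relative to this kernel. On a subspace of finite codimension it therefore changes the quadratic form by an arbitrarily small fraction. By the min–max principle, (10) holds for $K$ as well.

Let $\nu_m$ put mass $mc_k^2$ at $\kappa_k/\kappa_m$ for each $k$, and define $\nu$ by $\nu[0,r]=D(y,y)r^{1/\chi}$. By (6), (9) and (10), for each $r>0$,
$$\int\frac r{r+\kappa}\,d\nu_m(\kappa)=mL(r\kappa_m;I,y)\to D(y,y)\frac{\pi r^{1/\chi}}{\chi\sin(\pi/\chi)}=\int\frac r{r+\kappa}\,d\nu(\kappa). \tag{11}$$

We conclude by Karamata's Tauberian argument. By partial fractions and the Stone–Weierstrass theorem, the functions $\kappa\mapsto r(1+\kappa)/(r+\kappa)$, with $r>0$ rational, span a dense subspace of $C[0,\infty]$. They include the constant 1. Hence $(1+\kappa)^{-1}\nu_m$ converges weakly to $(1+\kappa)^{-1}\nu$.

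Since $\nu$ has no atoms and $\nu_m[0,1)\le mR_m\le\nu_m[0,1]$, we get $mR_m\to D(y,y)$. ∎

### A.4 *Proof of Proposition 1*

The function $w1_{[t_0-h,t_1+h]}$ is smooth near $I$, so $y_h$ is regular by (F2) and (A1). Split $y_h$ into the integrals over $I$ and over the two outer intervals. Each part is regular with exponent $\delta'$, because $M$ maps $\mathcal L^2$ into $H^{2s}$. The integral over $I$ has $a_0=a_1=0$.

For the left part, put $v=w1_{[-h,0]}$ and $\psi=\Lambda^{-s}v\in H^s$. Then $|\psi|\le Ch^s$ on $[-h,0]$, and
$$\psi(0)=\frac1{\Gamma(s)}\int_0^hw(-t)\,t^{s-1}e^{-t}dt. \tag{12}$$
Write $v=v_++v_-$, where $v_+=\Lambda^s(1_+\psi)$ and $v_-=\Lambda^s(1_{(-h,0)}\psi)$. Then $\|v_-\|_{-s}=O(h^{s+1/2})$, and $Mv_-$ vanishes on $(0,\infty)$.

Fix $\eta_0$ with support in the larger interval. For small $h$, $v=\eta_0v_++\eta_0v_-$. By (F2), $(1-\eta_0)v_-$ is $O(h^{s+1/2})$ in every Sobolev norm. Together with (A1), this shows that the cross-covariance of $\langle\eta_0v_-/w,x\rangle$ is $O(h^{s+1/2})$ in $H^{s+\delta'}(I)$. By Lemma 1, so are its two coefficients $a_e$.

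The remaining variable has slope $\eta_0v_+/w$, which is supported in $I$. Its coefficients are $a_0=\psi(0)$ and $a_1=0$. Treating the right part by reflection gives the expansion.

If $s$ is an integer, $\Lambda^s$ is a differential operator. Then $v_-$ is supported in $[-h,0]$ and $v_+$ is supported at zero. If also $K_1=0$, then $\langle v_-/w,x\rangle$ is uncorrelated with $x$ on $I$. So $a_0(y_h)$ equals the positive number (12). ∎

### A.5 *Proof of Theorem 3*

Orthonormal contrasts within a family remove $\alpha_i$ and leave $T-1$ independent observations from (2) without intercept. For a nonempty set $B$ of families, let $\mathbb E_B$ average over their contrasts, and let $\mathbb E_g$ do so for true group $g$. Let $\mathbb E_*$ average over $n-1$ orthonormal contrasts of the pooled covariates. Up to a scalar factor, this gives the covariance used in FPCA. When coefficients are random, $E$ integrates over a new observation only.

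*Step 1: concentration.* We use the following bound of Koltchinskii and Lounici (2017). Take $n'$ independent copies of a centered Gaussian vector in a separable Hilbert space, whose covariance has norm at most one and trace at most $A$. For $t\ge1$, with probability at least $1-e^{-t}$, the sample covariance has operator-norm error at most $C(\sqrt\Delta+\Delta)$, where $\Delta=(A+t)/n'$.

Let $\mathcal W$ be the span of the variables $z_l$, $P_Iz_l$ and $\mu_g$. For $W\in\mathcal W$ and $v=W+\langle\beta,x\rangle$, put
$$Q_\rho(W,\beta)=Ev^2+\rho\|\beta\|^2.$$
Relative to this squared Hilbert norm, the form $Ev^2$ has norm at most one and trace at most $\dim\mathcal W+\mathcal N(\rho)$. For $\rho=r\kappa_m$ with $r$ fixed, the trace is $O(m)$ by (10). Since $m=o(n)$, uniformly in $(W,\beta)$,
$$|\mathbb E_*v^2-Ev^2|\le o_p(1)\,Q_{r\kappa_m}(W,\beta). \tag{13}$$

*Step 2: estimated components.* By (13) and the min–max principle, $\hat\kappa_m/\kappa_m\to1$ in probability. On $S$ we have $\hat\kappa_m\|\beta\|^2\le\mathbb E_*\langle\beta,x\rangle^2$. Hence, with probability tending to one,
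$$\kappa_m\|\beta\|^2\le2\|\beta\|_K^2\qquad\text{for all }\beta\in S. \tag{14}$$

For $W\in\mathcal W$, (13) also shows that the sample version of (6) for $P_IW$, at $\rho=r\kappa_m$, is $1+o_p(1)$ times the population version. Thus (11) holds in probability for the sample eigenvalues and coefficients $\hat c_k$. Applying the Tauberian argument along almost surely convergent subsequences gives
$$\min_{\beta\in S}\mathbb E_*(P_IW-\langle\beta,x\rangle)^2=\frac{D(W,W)+o_p(1)}m. \tag{15}$$

The minimizer $\beta_W$ is linear in $W$. By the sample version of (6),
$$\kappa_m\|\beta_W\|^2=\kappa_m\sum_{k\le m}\hat c_k^2/\hat\kappa_k=O_p(1/m).$$
Since $\mathcal W$ has finite dimension, (13) gives $Q_{\kappa_m}(P_IW,-\beta_W)\le O_p(1/m)EW^2$ uniformly in $W$. Applying (14) to $\beta+\beta_W$, we find that for $\beta\in S$,
$$Q_{\kappa_m}(W,\beta)\le O_p(1)(Ev^2+EW^2/m).$$

Now apply Step 1 to each $B$, with $t=m+2|B|\log(2N)$. The failure probabilities sum to $o(1)$. Uniformly over $B$, $W\in\mathcal W$ and $\beta\in S$,
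$$|\mathbb E_Bv^2-Ev^2|\le O_p(1)(\sqrt{\Delta_B}+\Delta_B)\Big(Ev^2+\frac{EW^2}m\Big),\qquad \Delta_B=\frac m{|B|T}+\frac{\log(2N)}T. \tag{16}$$
It follows that (15) also holds with $E$ or $\mathbb E_g$ in place of $\mathbb E_*$. Moreover, the minimizer for $\mathbb E_g$ attains the minimum for $E$ up to $o_p(1/m)$.

*Step 3: memberships.* Put $v_g^0=\mathbf z'\boldsymbol\gamma^0+\mu_g$ and $\hat v_g=\mathbf z'\hat{\boldsymbol\gamma}+\langle\hat\beta_g,x\rangle$. For $v=\hat v_{g'}-v_g^0$, positivity of $\Sigma$ gives $\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma^0\|^2\le CEv^2$. The last factor in (16) is then at most $C(Ev^2+1/m)$.

Let $\mathbf f^0$ and $\hat{\mathbf f}$ be the true and fitted mean vectors of all within-family contrasts. By Step 2 there is an admissible fit $\tilde{\mathbf f}$, depending on the covariates only, with $\|\tilde{\mathbf f}-\mathbf f^0\|^2=O_p(n/m)$. Minimality gives
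$$\|\hat{\mathbf f}-\mathbf f^0\|^2\le\|\tilde{\mathbf f}-\mathbf f^0\|^2+2\boldsymbol\epsilon'(\hat{\mathbf f}-\tilde{\mathbf f}).$$

For each labeling, $\hat{\mathbf f}-\tilde{\mathbf f}$ lies in a space of dimension $O(m)$ determined by the covariates. At most $G!(NG)^k$ labelings have $k$ errors after the best permutation. By a chi-squared tail bound and a union bound, with probability tending to one the squared projection of $\boldsymbol\epsilon$ on each such space is at most $C\{m+k\log(2N)\}$. With $k$ the error count of the estimator, we obtain
$$n^{-1}\|\hat{\mathbf f}-\mathbf f^0\|^2\le O_p(1)\,r_k,\qquad r_k=\frac1m+\frac{m+k\log(2N)}n\le r_N\to0.$$

In each true group $g$, at least $cN$ families share one fitted label $g'$. Applying (16) to these families gives $E(\hat v_{g'}-v_g^0)^2\le O_p(1)r_k$. Because the $v_g^0$ are distinct, $g\mapsto g'$ is a permutation with probability tending to one. Relabel so that it is the identity.

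Since $\log(2N)=o(T)$, chi-squared concentration gives, uniformly over families $i$ in group $g$,
$$\mathbb E_{\{i\}}(y-v_{g'}^0)^2=\sigma_g^2+E(\mu_g-\mu_{g'})^2+o_p(1).$$
Each fitted label minimizes that family's residual sum of squares. By the triangle inequality, with probability tending to one, every misclassified family therefore satisfies $\sum_g\mathbb E_{\{i\}}(\hat v_g-v_g^0)^2\ge c$.

Suppose the set $B$ of misclassified families is nonempty. Then $|B|\ge k$, and (16) gives
$$c\le O_p(1)\Big(1+\frac m{|B|T}\Big)r_k\le O_p(1)\Big\{r_N+\frac1T+\frac{m^2}{NT^2}+\frac{m\log(2N)}{nT}\Big\}=o_p(1).$$
This proves (i). From now on we may use the true labels.

*Step 4: scalar coefficients.* Let $\Pi$ project onto the group-specific score columns; it depends only on the curves. Stack the contrasts of $\mathbf z$ and of $\mathbf z-P_I\mathbf z$ into $\mathbf Z$ and $\tilde{\mathbf Z}$. Let $\mathbf U$ and $\mathbf u$ be the residuals, under $\Pi$, of the stacked values of $P_I\mathbf z$ and $\mu_{g_i^0}$.

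By Step 2, these residuals have squared norms $O_p(n/m)$. By polarization, $\mathbf U'\mathbf u=(n/m)\{\mathbf b+o_p(1)\}$. The normal equations read
$$\mathbf Z'(\mathbf I-\Pi)\mathbf Z\,(\hat{\boldsymbol\gamma}-\boldsymbol\gamma^0)=\mathbf U'\mathbf u+\tilde{\mathbf Z}'\boldsymbol\epsilon+\mathbf U'\boldsymbol\epsilon+\tilde{\mathbf Z}'\mathbf u-\tilde{\mathbf Z}'\Pi\boldsymbol\epsilon. \tag{17}$$

The curves, $\tilde{\mathbf Z}$ and $\boldsymbol\epsilon$ are independent. Conditional second moments show that the last three terms are $O_p(\sqrt{n/m}+\sqrt m)=o_p(\sqrt n)$, and that $\mathbf Z'(\mathbf I-\Pi)\mathbf Z/n\to\Sigma$ in probability. Finally, $\tilde{\mathbf Z}'\boldsymbol\epsilon/\sqrt n\xrightarrow{d}N(\mathbf 0,\bar\sigma^2\Sigma)$. This proves (iii).

*Step 5: slopes.* Let $\bar\beta_g$ be the $\|\cdot\|_K$-projection of $\beta_g^0$ on $S$. Its squared error is $\{D(\mu_g,\mu_g)+o_p(1)\}/m$. The estimator $\hat\beta_g$ is the sum of the within-group fits to $\mu_g$, to $\epsilon$, and to $-\mathbf z'(\hat{\boldsymbol\gamma}-\boldsymbol\gamma^0)$.

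By Step 2 and Pythagoras' theorem, the first fit is at squared distance $o_p(1/m)$ from $\bar\beta_g$. The second has in-sample sum of squares equal to $\sigma_g^2$ times a chi-squared variable with $m$ degrees of freedom. By (16), its squared $K$-norm is $\{1+o_p(1)\}\sigma_g^2m/(\pi_gn)$. The third has squared $K$-norm $O_p(m^{-2}+n^{-1})$. Another use of Pythagoras' theorem gives (ii).

By (ii) and (6), $\|\hat\beta_g\|^2\ge L(\rho;I,\mu_g)/\rho-o_p(1)$ for each fixed $\rho$. If $D(\mu_g,\mu_g)>0$, then (9) shows that this ratio diverges as $\rho\downarrow0$. This proves (iv). ∎

### A.6 *Proof of Theorem 4*

**LEMMA 2:** *For the graded space $S$ and the slope $\beta$ of a regular variable,*
$$\min_{v\in S}\|\beta-v\|_K\le Cm^{-\delta}\|K\beta\|_{H^{s+\delta}(I)}.$$

*Proof.* Normalize the last norm to one, and let $\Pi_S$ be the $\mathcal L^2$ projection on $S$. Suppose that the support of $v\in H_I^p$ meets only cells of length at most $h$. Taylor's theorem gives $\|v-\Pi_Sv\|_0\le Ch^p\|v\|_p$. Orthogonality to polynomials on each cell gives $\|v-\Pi_Sv\|_{-p}\le Ch^{2p}\|v\|_p$. Since $s\le p$, interpolation yields
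$$\|v-\Pi_Sv\|_{-s}\le Ch^{p+s}\|v\|_p. \tag{18}$$

In Lemma 1, subtract from $1_+\psi$ a combination of the functions $1_+t^je^{-t}$, $j<\delta-1/2$, that matches the derivatives of $\psi$ at zero. Then apply (F1). Note that $\Lambda^s(1_+t^je^{-t})$ is a multiple of $e^{-t}\partial^p(1_+t^{p+j-s})$.

Thus $\beta$ is a bounded element of $H_I^{\delta-s}$ plus finitely many bounded multiples of terms $\vartheta\,\partial^p(1_+t^{p+j-s})$ and their reflections. Here $\vartheta$ is a fixed smooth function supported near the endpoint. All cells have length $O(1/m)$. By (F3) with $\varepsilon=1/m$ and by (18), the first part is approximated to $O(m^{-\delta})$.

For a singular term, choose $\varphi\in C_c^\infty(1/2,2)$ with $\sum_l\varphi(2^lt)=1$ for $t>0$. Put
$$v_l=\vartheta\,\partial^p\{t^{p+j-s}\varphi(2^lt)\}.$$
The indices that contribute are bounded below. Scaling gives $\|v_l\|_{-s}\le C2^{-l/2}$ and $\|v_l\|_p\le C2^{l(p+s-1/2)}$. Discarding the terms with $2^l>m^q$ costs $O(m^{-q/2})$.

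For the other terms, the relevant cells have length at most $C2^{-l(1-1/q)}/m$. By (18), the error for $v_l$ is at most
$$C(2^{l/q}/m)^{p+s}2^{-l/2}\le Cm^{-\delta}2^{-l(1/2-\delta/q)}.$$
Since $q>2\delta$, the total error is $O(m^{-\delta})$. ∎

*Upper bounds.* The space $S$ is now deterministic and has dimension $O(m)$. The concentration bound with $\rho=0$ gives (16) directly, without the term $EW^2/m$. Lemma 2 and Markov's inequality give $\|\tilde{\mathbf f}-\mathbf f^0\|^2=O_p(nm^{-2\delta})$. Since $\delta>1/2$ and $m=o(\sqrt n)$, Step 3 of A.5 applies and the labels are recovered.

With the true labels, $\|\hat{\mathbf f}-\mathbf f^0\|^2=O_p(nm^{-2\delta}+m)$. By (16) and positivity of $\Sigma$, it follows that $\|\hat\beta_g-\beta_g^0\|_K^2=O_p(m^{-2\delta}+m/n)$.

In (17), the squared norms of $\mathbf U$ and $\mathbf u$ are now $O_p(nm^{-2\delta})$. Hence $\mathbf U'\mathbf u=o_p(\sqrt n)$, which gives the centered normal limit. The residual mean square tends to $\bar\sigma^2$, because $\|\hat{\mathbf f}-\mathbf f^0\|^2=o_p(n)$. This justifies the intervals in Section 2.4.

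*Lower bound.* Take the span of $m$ disjoint translates in $I$ of a fixed smooth bump, rescaled to width of order $1/m$. On this space $\|\beta\|_p\le Cm^p\|\beta\|_0$. Convexity of $r\mapsto\log\|\beta\|_r$ then gives $\|\beta\|_{\delta-s}\le Cm^\delta\|\beta\|_{-s}$.

By (A1), the class in the theorem therefore contains an $m$-dimensional $\|\cdot\|_K$-ball of radius $cm^{-\delta}$. This ball contains $2^m$ points separated by at least half its radius. The Kullback–Leibler divergences between the corresponding data distributions are at most $Cc^2nm^{-2\delta}\le Cc^2m$. For small $c$, Fano's inequality shows that every estimator has, at one of these points, squared error at least a constant times $m^{-2\delta}\asymp n^{-2\delta/(2\delta+1)}$ with probability bounded away from zero. ∎
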